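\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pto}{\xrightarrow{p}}
\allowdisplaybreaks

\begin{document}

\title{Short Proofs for Likelihood-based Changepoint Inference in Preferential Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change in the growth rule of a network can be detected and located through the likelihood of the affine preferential attachment model. Cirkovic, Wang and Zhang found the null limit of the likelihood ratio statistic and proved that its maximizer consistently estimates the changepoint. They also showed that the post-change MLE is asymptotically normal, and that its variance is reduced or inflated according to the direction of the change. We give a short proof of all these results, based on two exact identities. The first writes the likelihood ratio as a product of affine functions of the score increments. The second writes the conditional Fisher information as a positive combination of degree statistics that follow a sign-preserving linear recursion. The proof needs no branching process embedding, no limit theorem uniform in the parameter, and no analysis of the zeros of a limiting score. A few more lines show that the changepoint is located to within $O_p(1)$ edges.
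\end{abstract}

\section{Introduction}

A network that is recorded edge by edge carries information on the rule by which it grows, and that rule need not stay the same while we watch. After a piece of news breaks, say, newcomers to a social platform may concentrate their links on prominent accounts much more than before. One would then like to test whether the rule has changed, to locate the change, and to estimate the rule on either side of it.

The usual setting for these questions is the preferential attachment (PA) model of \cite{ba}. Non-parametric changepoint estimators for it were given in \cite{bbc,bjn}, and maximum likelihood estimation without a changepoint was studied in \cite{gv17,gv21,wan}. Cirkovic, Wang and Zhang \cite{cwz} developed the likelihood theory with a changepoint, and theirs is the work closest to ours. Later papers \cite{bet,du,kng} concentrate on changes that occur shortly before the end of the observation period. Among them, \cite{kng} and its supplement also treat detection and localization when the order of arrival of the nodes is known.

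The obstacle faced in \cite{cwz} is long range dependence: the degree distribution never forgets the regime before the change. Their proof starts from the description of this distribution by birth-immigration processes in \cite{bjn}. It establishes convergence of the score and the hessian uniformly in time and in the parameter, and then shows that the limiting score has a unique zero. The comparison of variances takes a further series of estimates for negative binomial moments, together with a monotonicity lemma of \cite{gv17}.

We replace these steps by two observations. First, over a stretch of time without a change, the likelihood ratio is exactly $\prod_k(1+hZ_k)$. Here the $Z_k$ are the increments of the score at the true parameter and $h$ is a bounded reparametrization. The inequality $\log(1+x)\le x-cx^2$ then controls the likelihood on the whole parameter space. It gives the $\sqrt n$ rate of the MLE, and also the consistency of the changepoint estimator. Second, the conditional variance of $Z_k$ is a positive combination of the excess degrees $\sum_v(D_v-i-1)_+$. These obey a triangular linear recursion, which yields both their law of large numbers and the comparison of variances. Beyond textbook facts, the only result we import is the martingale functional central limit theorem.

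Several ingredients are borrowed. The martingale property of the score is used in \cite{gv17,wan}, and we apply the functional central limit theorem to it as \cite{cwz} do. It is well known that affine attachment is an affine combination of uniform and degree-proportional attachment; see \cite{du} for a use of this in changepoint detection and \cite{medina} for the likelihood of the mixing weight. A similar reparametrization yields concavity in \cite{wan}. Comparing the maximized likelihood with its value at the truth is the ``basic inequality'' of M-estimation \cite{geer}, and the passage from a quadratic expansion to a Brownian bridge is classical \cite{ch}. Excess degrees are the stop-loss transforms that characterize the convex order \cite{ss}. Differential equation limits for time-dependent PA schemes appear in \cite{choi}. Our contribution is to reduce the theorems of \cite{cwz} to the two observations above.

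Section~\ref{sec:PA} describes the model and proves the two identities. Section~\ref{sec:cp} introduces the changepoint and states the main results of \cite{cwz}, which keep their original numbers, Theorems~\ref{thm:null}--\ref{thm:cp}. Section~\ref{sec:more} records two by-products, and Section~\ref{sec:end} concludes. The remaining proofs are in the appendix.

\section{Preferential Attachment Modeling}\label{sec:PA}

\subsection{The preferential attachment model}

The graph $G(2)$ consists of two nodes joined by two edges. At step $k\ge3$, node $k$ is joined by one edge to a node $v_k$ of $G(k-1)$, which produces $G(k)$. Let $D_v(k)$ be the degree of $v$ in $G(k)$, and let $\F_k$ be generated by the graphs up to time $k$. Step $k$ has \emph{offset} $\delta>-1$ if
\begin{equation}\label{eq:rule}
\Prob(v_k=v\mid\F_{k-1})=\frac{r_{D_v(k-1)}(\delta)}{k-1},
\qquad
r_d(\delta):=\frac{d+\delta}{2+\delta}=1+\frac{d-2}{2+\delta}.
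\end{equation}
In the model PA$(\delta)$ every step has offset $\delta$. In this section the offset $\delta_{(k)}$ of step $k$ may vary deterministically within a fixed finite subset of $(-1,\infty)$.

Whatever the offsets, the average degree of $G(k)$ is exactly $2$. We describe the degrees through the \emph{excess degrees}
\[
R_i(k):=\sum_{v=1}^k\bigl(D_v(k)-i-1\bigr)_+,\qquad i\ge0.
\]
Thus $0\le R_i(k)\le R_0(k)=k$. For $i\ge1$, the number of nodes with degree greater than $i$ is $N_{>i}(k)=R_{i-1}(k)-R_i(k)$.

\subsection{Likelihood inference}

We observe $G(2),\dots,G(n)$. Let $d_k:=D_{v_k}(k-1)$ be the degree chosen at step $k$. We set $d_1=d_2=2$, so that the first two steps contribute nothing to the sums below. For $0\le a\le b\le n$, the \emph{block} $A=(a,b]$ is the set of steps $\{\floor a+1,\dots,\floor b\}$. Up to an additive term free of $\lambda$, its log-likelihood is $\ell_A$, with score $u_A$, where
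\[
\ell_A(\lambda):=\sum_{k\in A}\log r_{d_k}(\lambda),
\qquad
u_A(\lambda):=\ell_A'(\lambda)=\sum_{k\in A}\Bigl(\frac1{d_k+\lambda}-\frac1{2+\lambda}\Bigr).
\]
By \eqref{eq:rule}, $\ell_A$ is a concave function of $1/(2+\lambda)$. It extends continuously to $\lambda\in[-1,\infty]$, with the value $-\infty$ allowed. Let $\hat\delta_A$ be a maximizer over this interval.

In \cite{cwz} the MLE is defined as the root of $u_A$. By concavity every root is a maximizer, so our definition extends theirs. One may instead maximize over a compact interval that has the true offsets in its interior, without changing any proof.

Define
\[
Z_k:=\frac1{d_k+\delta_{(k)}}-\frac1{2+\delta_{(k)}},
\qquad S_A:=\sum_{k\in A}Z_k,
\qquad Q_A:=\sum_{k\in A}Z_k^2,
\]
and let $\sigma_k^2:=\E[Z_k^2\mid\F_{k-1}]$, with $\sigma_1^2=\sigma_2^2=0$. Put
\begin{align*}
h(\lambda,\delta)&:=(2+\delta)^2\Bigl(\frac1{2+\delta}-\frac1{2+\lambda}\Bigr),\\
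b_i(\delta)&:=\frac{2}{(2+\delta)(i+\delta)(i+1+\delta)(i+2+\delta)},\qquad i\ge1.
\end{align*}
The $Z_k$ are uniformly bounded, $h(\cdot,\delta)$ is bounded on $[-1,\infty]$, and the $b_i(\delta)$ are positive and summable. Call a block \emph{homogeneous} if all its steps have the same offset.

\begin{lemma}\label{lem:exact}
\textup{(a)} There is a constant $c>0$ with the following property. If $A$ is homogeneous with offset $\delta$, $\lambda\in[-1,\infty]$ and $h=h(\lambda,\delta)$, then
\begin{equation}\label{eq:basic}
\ell_A(\lambda)-\ell_A(\delta)=\sum_{k\in A}\log(1+hZ_k)\le hS_A-ch^2Q_A.
\end{equation}
\textup{(b)} The $Z_k$ are martingale differences, and for $k\ge2$,
\begin{equation}\label{eq:var}
\sigma_{k+1}^2=\sum_{i\ge1}b_i(\delta_{(k+1)})\,\frac{R_i(k)}k.
\end{equation}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:rule},
\[
\frac{r_d(\lambda)}{r_d(\delta)}-1
=\frac{(2-d)(2+\delta)}{d+\delta}\Bigl(\frac1{2+\delta}-\frac1{2+\lambda}\Bigr)
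=h\Bigl(\frac1{d+\delta}-\frac1{2+\delta}\Bigr).
\]
This gives the equality, and shows that $hZ_k\in[-1,C]$ for a constant $C>0$. On that interval Taylor's formula gives $\log(1+x)\le x-x^2/(2(1+C)^2)$.

(b) Let $\delta=\delta_{(k+1)}$ and $f(d)=1/(d+\delta)$. Since $r_d(\delta)f(d)=f(2)$, the rule \eqref{eq:rule} gives $\E[f(d_{k+1})\mid\F_k]=f(2)$, which is the martingale property. For the same reason,
\[
\sigma_{k+1}^2=\E[f(d_{k+1})^2\mid\F_k]-f(2)^2
=\frac{f(2)}k\sum_{v=1}^k\bigl(f(D_v(k))-f(2)\bigr).
\]
Write $\Delta^2f(i)=f(i)-2f(i+1)+f(i+2)$. For integers $d\ge1$,
\[
f(d)-f(2)=(d-2)\bigl(f(2)-f(1)\bigr)+\sum_{i\ge1}(d-i-1)_+\,\Delta^2f(i),
\]
because both sides agree at $d=1,2$ and have the same second differences. Sum this over the nodes. The linear term vanishes since the average degree is $2$, and $f(2)\Delta^2f(i)=b_i(\delta)$.
\end{proof}

\section{Changepoint detection}\label{sec:cp}

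Fix $t^\star\in(0,1)$ and $\delta_1,\delta_2>-1$, and let $m^\star=\floor{nt^\star}$. In the model PA$(t^\star;\delta_1,\delta_2)$ of \cite{bjn}, the steps $k\le m^\star$ have offset $\delta_1$ and the later steps have offset $\delta_2$. We allow $\delta_1=\delta_2$, so that PA$(\delta)$ needs no separate treatment. Write $\delta(t)=\delta_1$ for $t<t^\star$ and $\delta(t)=\delta_2$ for $t\ge t^\star$. All limits are taken as $n\to\infty$.

\subsection{Excess degrees under changepoint}

Let $i\ge1$, and write $r_d=r_d(\delta_{(k+1)})$. We have $R_i(k+1)-R_i(k)=1_{\{d_{k+1}>i\}}$. Since $r_d$ is affine in $d$,
\[
r_d\,1_{\{d>i\}}=r_{i+1}(d-i)_+-r_i(d-i-1)_+.
\]
Summing over the nodes gives
\begin{equation}\label{eq:drift}
\E[R_i(k+1)-R_i(k)\mid\F_k]=\frac{r_{i+1}R_{i-1}(k)-r_iR_i(k)}k.
\end{equation}
The corresponding differential equations are
\begin{equation}\label{eq:ode}
x_0(t)=t,\qquad t\,x_i'(t)=r_{i+1}x_{i-1}(t)-r_ix_i(t),\qquad i\ge1,
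\end{equation}
where now $r_d=r_d(\delta(t))$. For a constant offset $\delta$ they are solved by $t\rho_i(\delta)$, where
\[
\rho_i(\delta):=\prod_{j=1}^i\frac{r_{j+1}(\delta)}{1+r_j(\delta)}
=\prod_{j=1}^i\frac{j+1+\delta}{j+2+2\delta},\qquad \rho_0(\delta):=1.
\]
Set $x_i(t)=t\rho_i(\delta_1)$ on $[0,t^\star]$. For $t\ge t^\star$, the system \eqref{eq:ode} reads
\begin{equation}\label{eq:factor}
\bigl(t^{r_i}x_i(t)\bigr)'=r_{i+1}\,t^{r_i-1}x_{i-1}(t),\qquad r_d=r_d(\delta_2).
\end{equation}
Successive integration extends each $x_i$ to a continuous function on $[0,\infty)$ that is positive and smooth on $[t^\star,\infty)$.

The next theorem is a form of the degree law of \cite{bjn}. We prove it directly from \eqref{eq:drift} in Appendix~\ref{app:lln}.

\begin{theorem}\label{thm:lln}
Under PA$(t^\star;\delta_1,\delta_2)$, we have $R_i(\floor{nt})/n\pto x_i(t)$ for every $i\ge0$ and $t\in(0,1]$.
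\end{theorem}

In particular, for $i\ge1$,
\begin{equation}\label{eq:tail}
\frac{N_{>i}(\floor{nt})}{nt}\pto p^\star_{>i}(t):=\frac{x_{i-1}(t)-x_i(t)}t.
\end{equation}
Under PA$(\delta)$ this limit is
\[
p_{>i}(\delta):=\rho_{i-1}(\delta)-\rho_i(\delta)=\prod_{j=1}^i\frac{j+\delta}{j+2+2\delta}.
\]

\begin{remark}
These are the quantities denoted by $p^\star_{>i}(t;\delta_1,\delta_2)$ and $p_{>i}(\delta)$ in \cite{cwz}, since they are limits of the same sequences. One can also check this against the closed form used there, which we do not otherwise need. Let $\xi^j$ be the pure birth process started at $j$ with rate $d+\delta_2$ in state $d$, and let $p_j(\delta_1)$ be the mass function with tails $p_{>j}(\delta_1)$. For $t\ge t^\star$, that closed form multiplied by $t$ is
\[
q_i(t)=t^\star\sum_{j\ge1}p_j(\delta_1)\,\Prob\Bigl(\xi^j\bigl(\tfrac{\log(t/t^\star)}{2+\delta_2}\bigr)>i\Bigr)
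+\int_{t^\star}^t\Prob\Bigl(\xi^1\bigl(\tfrac{\log(t/v)}{2+\delta_2}\bigr)>i\Bigr)dv.
\]
Kolmogorov's forward equation gives $tq_i'=r_i(q_{i-1}-q_i)$ for $i\ge1$, with $q_0(t)=t$. By \eqref{eq:ode}, the differences $x_{i-1}-x_i$ solve the same system with the same values at $t^\star$.
\end{remark}

All we need to know about the long range dependence is its sign.

\begin{lemma}\label{lem:sign}
For $i\ge1$ and $t\ge t^\star$, the difference $w_i(t):=x_i(t)-t\rho_i(\delta_2)$ is strictly positive if $\delta_1<\delta_2$ and strictly negative if $\delta_1>\delta_2$.
\end{lemma}

\begin{proof}
The $j$th factor of $\rho_i(\delta)$ equals $\frac12+\frac{j}{2(j+2+2\delta)}$, which is strictly decreasing in $\delta$. So the claim holds at $t^\star$. By linearity the $w_i$ satisfy \eqref{eq:factor}, with $w_0=0$. By induction on $i$, the function $t^{r_i}w_i(t)$ is therefore nondecreasing in the first case and nonincreasing in the second.
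\end{proof}

\subsection{Likelihood ratio test}

Fix $\gamma\in(0,1/2)$. The null hypothesis is that the network follows PA$(\delta)$ for some $\delta$. The alternative is that it follows PA$(t^\star;\delta_1,\delta_2)$ with $t^\star\in[\gamma,1-\gamma]$ and $\delta_1\ne\delta_2$. The likelihood ratio $\Lambda_m$ for a change after step $m$ is given by
\[
-2\log\Lambda_m=2\bigl(\ell_{(0,m]}(\hat\delta_{(0,m]})+\ell_{(m,n]}(\hat\delta_{(m,n]})-\ell_{(0,n]}(\hat\delta_{(0,n]})\bigr).
\]
The first result calibrates the test. It is proved in Appendix~\ref{app:null}.

\begin{theorem}[\cite{cwz}]\label{thm:null}
Under PA$(\delta)$, with $B$ a standard Brownian bridge,
\[
\sup_{t\in[\gamma,1-\gamma]}-2\log\Lambda_{\floor{nt}}
\Rightarrow\sup_{t\in[\gamma,1-\gamma]}\frac{B^2(t)}{t(1-t)}.
\]
\end{theorem}

The next two results concern estimation after the change, and are proved in Appendix~\ref{app:mle}. Following \cite{cwz}, set
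\begin{align*}
I(\lambda;\delta)&:=\sum_{i\ge1}\frac{p_{>i}(\delta)}{(i+\lambda)^2}-\frac1{(2+\lambda)^2},\\
I_t^\star(\lambda)&:=t\Bigl(\sum_{i\ge1}\frac{p^\star_{>i}(t)}{(i+\lambda)^2}-\frac1{(2+\lambda)^2}\Bigr).
\end{align*}

\begin{theorem}[\cite{cwz}]\label{thm:cons}
Let $s\in[t^\star,1)$ and $\tau\in(0,1-s)$. Under PA$(t^\star;\delta_1,\delta_2)$,
\[
\sup_{t\in[s+\tau,1]}\bigl|\hat\delta_{(ns,nt]}-\delta_2\bigr|\pto0.
\]
\end{theorem}

\begin{theorem}[\cite{cwz}]\label{thm:clt}
In the setting of Theorem~\ref{thm:cons}, with $W$ a Wiener process,
\[
\bigl(I_t^\star(\delta_2)-I_s^\star(\delta_2)\bigr)\sqrt n\,\bigl(\hat\delta_{(ns,nt]}-\delta_2\bigr)
\Rightarrow W\bigl(I_t^\star(\delta_2)\bigr)-W\bigl(I_s^\star(\delta_2)\bigr)
\]
in $D[s+\tau,1]$. If $\delta_1<\delta_2$, then for $s<t\le1$,
\[
\bigl(I_t^\star(\delta_2)-I_s^\star(\delta_2)\bigr)^{-1}<(t-s)^{-1}I^{-1}(\delta_2;\delta_2).
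\]
If $\delta_1>\delta_2$, the opposite strict inequality holds.
\end{theorem}

The increments of $t\mapsto I_t^\star(\delta_2)$ on $[t^\star,1]$ are positive, but its values can be negative (take $t=t^\star$ and $\delta_1$ near $-1$). So $W$ is understood here to be two-sided. The limit process has the law of $W(I_t^\star(\delta_2)-I_s^\star(\delta_2))$.

The last result locates the change. It is proved in Appendix~\ref{app:cp}, without using the three preceding theorems.

\begin{theorem}[\cite{cwz}]\label{thm:cp}
Let $\hat m$ maximize $-2\log\Lambda_m$ over $\floor{n\gamma}\le m\le\floor{n(1-\gamma)}$. Under PA$(t^\star;\delta_1,\delta_2)$ with $t^\star\in[\gamma,1-\gamma]$ and $\delta_1\ne\delta_2$, we have $\hat m/n\pto t^\star$.
\end{theorem}

\section{Score test and localization error}\label{sec:more}

The two results of this section are not needed for the theorems above. Both are proved in Appendix~\ref{app:more}. For use in binary segmentation, \cite{cwz} introduce the score statistic
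\[
U_m:=-u_{(0,m]}^2(\hat\delta_{(0,n]})\Bigl(\frac1{u'_{(0,m]}(\hat\delta_{(0,n]})}+\frac1{u'_{(m,n]}(\hat\delta_{(0,n]})}\Bigr).
\]
Its null limit comes from the same expansion as Theorem~\ref{thm:null}.

\begin{theorem}[\cite{cwz}]\label{thm:score}
Theorem~\ref{thm:null} holds with $U_{\floor{nt}}$ in place of $-2\log\Lambda_{\floor{nt}}$.
\end{theorem}

Our proof of Theorem~\ref{thm:cp} also improves the error $o_p(n)$ to the order familiar from independent observations \cite{ch}.

\begin{proposition}\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:cp}, $\hat m-m^\star=O_p(1)$.
\end{proposition}

\section{Conclusion}\label{sec:end}

The identities of Lemma~\ref{lem:exact} hold whatever the earlier history of the graph. This explains why long range dependence does not spoil the consistency of the MLE: the past affects the conditional variance of the score but not its conditional mean. A smaller offset before the change leaves larger excess degrees behind, and by \eqref{eq:var} these make later edges more informative. Both identities use that the attachment function is affine, so the argument does not cover sublinear models such as those of \cite{bbc,gv21}.

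\appendix
\section{Proofs}

Throughout, the network follows PA$(t^\star;\delta_1,\delta_2)$, possibly with $\delta_1=\delta_2$. Constants do not depend on $n$. An $O_p$ or $o_p$ estimate holds \emph{uniformly} over a family of blocks if it holds for the largest error in the family.

\subsection{Proof of Theorem~\ref{thm:null}}\label{app:null}

We use two lemmas, which are proved in Appendix~\ref{app:lemmas} and also serve for the other theorems. Define
\[
J(t):=\sum_{i\ge1}b_i(\delta(t))\,\frac{x_i(t)}t,\qquad V(t):=\int_0^tJ(u)\,du.
\]
Theorem~\ref{thm:lln} implies $0\le x_i(t)\le t$ on $(0,1]$, so $J$ is bounded there. The ratio $x_1(t)/t$ is positive and continuous, and it is constant on $(0,t^\star]$. The term $i=1$ therefore shows that $J\ge\kappa$ on $(0,1]$ for a constant $\kappa>0$.

\begin{lemma}\label{lem:mart}
We have $n^{-1/2}S_{(0,nt]}\Rightarrow W(V(t))$ in $D[0,1]$, and
\[
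\sup_{t\in[0,1]}\bigl|n^{-1}Q_{(0,nt]}-V(t)\bigr|\pto0.
\]
Consequently, uniformly over all blocks $A$,
\begin{equation}\label{eq:SQ}
S_A=O_p(\sqrt n),\qquad Q_A\ge\kappa|A|-o_p(n).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mle}
Fix $\varepsilon>0$. Uniformly over homogeneous blocks $A$ with $|A|\ge\varepsilon n$, and with $\delta$ the offset of $A$,
\[
\hat\delta_A-\delta=\frac{S_A}{Q_A}+O_p(n^{-1}),
\qquad
2\bigl(\ell_A(\hat\delta_A)-\ell_A(\delta)\bigr)=\frac{S_A^2}{Q_A}+O_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Under PA$(\delta)$ every block is homogeneous and $J$ is a positive constant. By Lemma~\ref{lem:mart}, $M_n(t):=S_{(0,nt]}/\sqrt{nJ}\Rightarrow W(t)$. Apply Lemma~\ref{lem:mle} to the blocks $(0,nt]$, $(nt,n]$ and $(0,n]$. The log-likelihoods at $\delta$ cancel, so that uniformly in $t\in[\gamma,1-\gamma]$,
\begin{align}
-2\log\Lambda_{\floor{nt}}
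&=\frac{M_n(t)^2}t+\frac{(M_n(1)-M_n(t))^2}{1-t}-M_n(1)^2+o_p(1)\notag\\
&=\frac{(M_n(t)-tM_n(1))^2}{t(1-t)}+o_p(1).\label{eq:bridge}
\end{align}
Since $W$ has continuous paths and $W(t)-tW(1)$ is a Brownian bridge, the continuous mapping theorem gives the result.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:mart} and~\ref{lem:mle}}\label{app:lemmas}

We use the martingale functional central limit theorem for bounded increments.

\begin{theorem}[a special case of Theorem 2.5 of \cite{dr}]\label{thm:fclt}
For each $n$, let $(X_{n,k},\F_{n,k})_{1\le k\le n}$ be martingale differences with $|X_{n,k}|\le C/\sqrt n$. Suppose that $\sum_{k\le nt}\E[X_{n,k}^2\mid\F_{n,k-1}]\pto\varphi(t)$ for every $t\in[0,1]$, where $\varphi$ is deterministic and continuous. Then $\sum_{k\le nt}X_{n,k}\Rightarrow W(\varphi(t))$ in $D[0,1]$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
In \eqref{eq:var} the weights are summable and $0\le R_i(k)/k\le1$. Hence Theorem~\ref{thm:lln} gives $\E|\sigma^2_{\floor{nu}+1}-J(u)|\to0$ for every $u\in(0,1)\setminus\{t^\star\}$. By bounded convergence,
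\[
\E\sup_{t\in[0,1]}\Bigl|\frac1n\sum_{k\le nt}\sigma_k^2-V(t)\Bigr|
\le\int_0^1\E\bigl|\sigma^2_{\floor{nu}+1}-J(u)\bigr|\,du+O(n^{-1})\to0.
\]
Theorem~\ref{thm:fclt} with $X_{n,k}=Z_k/\sqrt n$ now proves the first claim. The martingale $\sum_{k\le m}(Z_k^2-\sigma_k^2)$ has bounded increments, so by Doob's inequality it is $O_p(\sqrt n)$ uniformly in $m\le n$. This proves the second claim. Taking differences and using $J\ge\kappa$ gives \eqref{eq:SQ}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
All estimates below are uniform in $A$. By \eqref{eq:SQ}, $1/Q_A=O_p(n^{-1})$. The left side of \eqref{eq:basic} is nonnegative at $\lambda=\hat\delta_A$, so
\[
|h(\hat\delta_A,\delta)|\le\frac{|S_A|}{cQ_A}=O_p(n^{-1/2}).
\]
By the definition of $h$, it follows that $\hat\delta_A-\delta=O_p(n^{-1/2})$. In particular, with probability tending to one, all these maximizers are interior points and satisfy $u_A(\hat\delta_A)=0$.

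Next, $u_A(\delta)=S_A$ and
\begin{equation}\label{eq:hess}
-u_A'(\delta)=\sum_{k\in A}\Bigl(\frac1{(d_k+\delta)^2}-\frac1{(2+\delta)^2}\Bigr)=Q_A+\frac{2S_A}{2+\delta}.
\end{equation}
Also $|u_A''|\le Cn$ on a fixed neighborhood of $\delta$. For any $\lambda=\delta+O_p(n^{-1/2})$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\begin{split}
u_A'(\lambda)&=-Q_A+O_p(\sqrt n),\\
u_A(\lambda)&=S_A-Q_A(\lambda-\delta)+O_p(1),\\
\ell_A(\lambda)-\ell_A(\delta)&=S_A(\lambda-\delta)-\tfrac12Q_A(\lambda-\delta)^2+O_p(n^{-1/2}).
\end{split}
\end{equation}
Take $\lambda=\hat\delta_A$. The second line gives the first claim, and substituting that claim into the third line gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lln}}\label{app:lln}

\begin{proof}
Let $n$ be large. We rescale time by $\nu:=m^\star/t^\star=n+O(1)$, which puts $t^\star$ on the grid $\{k/\nu\}$. Set $y_i(k)=\nu x_i(k/\nu)$ and $e_i(k)=R_i(k)-y_i(k)$. Since $y_i(\floor{nt})/n\to x_i(t)$, it is enough to show that
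\begin{equation}\label{eq:L2}
\E\,e_i(k)^2\le C_ik,\qquad 2\le k\le n.
\end{equation}
We use induction on $i$, starting from $e_0=0$.

Let $i\ge1$ and $2\le k<n$, and write $r_d=r_d(\delta_{(k+1)})$. On $[k/\nu,(k+1)/\nu)$ we have $\delta(t)=\delta_{(k+1)}$. Moreover, $x_i''$ is bounded on each of $[0,t^\star]$ and $[t^\star,2]$. So \eqref{eq:ode} gives
\[
y_i(k+1)-y_i(k)=\frac{r_{i+1}y_{i-1}(k)-r_iy_i(k)}k+O(n^{-1}).
\]
Subtracting this from \eqref{eq:drift}, we obtain
\[
e_i(k+1)=\Bigl(1-\frac{r_i}k\Bigr)e_i(k)+\frac{r_i}k\,g_k+\zeta_{k+1},
\qquad g_k=\frac{r_{i+1}}{r_i}\,e_{i-1}(k)+O(1).
\]
Here the $O(1)$ term is deterministic, $|\zeta_{k+1}|\le1$ and $\E[\zeta_{k+1}\mid\F_k]=0$.

Fix an integer $k_0\ge\max\{2,r_i(\delta_1),r_i(\delta_2)\}$. For $k\ge k_0$, the first two terms form a convex combination, and $\zeta_{k+1}$ is orthogonal to them. Hence
\[
\E\,e_i(k+1)^2\le\E\,e_i(k)^2+\frac{r_i}k\,\E\,g_k^2+1\le\E\,e_i(k)^2+C,
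\]
where the last step uses the induction hypothesis. For $k\le k_0$ we have $|e_i(k)|=|R_i(k)-k\rho_i(\delta_1)|\le k_0$. This proves \eqref{eq:L2}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:clt}}\label{app:mle}

\begin{proof}
For $t\in[s+\tau,1]$, the block $(ns,nt]$ is homogeneous with offset $\delta_2$ and has at least $n\tau-1$ steps. Also $V(t)-V(s)\ge\kappa\tau$. Lemmas~\ref{lem:mart} and~\ref{lem:mle} give, uniformly in such $t$,
\[
\bigl(V(t)-V(s)\bigr)\sqrt n\,\bigl(\hat\delta_{(ns,nt]}-\delta_2\bigr)=n^{-1/2}S_{(ns,nt]}+o_p(1).
\]
The right side converges weakly to $W(V(t))-W(V(s))$ in $D[s+\tau,1]$. This proves Theorem~\ref{thm:cons}. It also proves the convergence in Theorem~\ref{thm:clt}, once we show that
\begin{equation}\label{eq:ident}
V(t)-V(s)=I_t^\star(\delta_2)-I_s^\star(\delta_2),\qquad t^\star\le s<t\le1.
\end{equation}

To see this, divide \eqref{eq:hess} by $n$, with $A=(ns,nt]$. By Lemma~\ref{lem:mart}, the right side tends in probability to $V(t)-V(s)$. Since $N_{>i}(k)-N_{>i}(k-1)=1_{\{d_k=i\}}$, the middle expression becomes
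\[
\sum_{i\ge1}\frac{N_{>i}(\floor{nt})-N_{>i}(\floor{ns})}{n(i+\delta_2)^2}-\frac{|A|}{n(2+\delta_2)^2}.
\]
The $i$th term lies between $0$ and $(i+\delta_2)^{-2}$. By \eqref{eq:tail} and dominated convergence, this expression tends in probability to $I_t^\star(\delta_2)-I_s^\star(\delta_2)$, which proves \eqref{eq:ident}.

Finally, \eqref{eq:ident} applied to the model PA$(t^\star;\delta_2,\delta_2)$ says that
\[
I(\delta_2;\delta_2)=\sum_{i\ge1}b_i(\delta_2)\rho_i(\delta_2)>0.
\]
Subtracting $t-s$ times this from \eqref{eq:ident} gives
\[
I_t^\star(\delta_2)-I_s^\star(\delta_2)-(t-s)I(\delta_2;\delta_2)
=\int_s^t\sum_{i\ge1}b_i(\delta_2)\,\frac{w_i(u)}u\,du.
\]
By Lemma~\ref{lem:sign}, this is positive if $\delta_1<\delta_2$ and negative if $\delta_1>\delta_2$. Taking reciprocals of the two positive quantities compared gives the variance inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cp}}\label{app:cp}

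\begin{proof}
The fitted model uses the offset $\hat\delta_{(0,\hat m]}$ up to step $\hat m$ and $\hat\delta_{(\hat m,n]}$ afterwards. Since $m^\star$ is among the candidates for $\hat m$, the fitted model has likelihood at least that of the true model.

The points $\hat m$ and $m^\star$ cut $(0,n]$ into consecutive blocks $A_1,A_2,A_3$, with
\[
|A_2|=|\hat m-m^\star|,\qquad |A_1|,|A_3|\ge\floor{n\gamma}.
\]
On each block the fitted offset and the true offset are both constant. Let $h_j$ be the value of $h$ at this pair of offsets on $A_j$, with $h_2=0$ if $A_2$ is empty. Adding \eqref{eq:basic} over the three blocks gives
\begin{equation}\label{eq:three}
0\le\sum_{j=1}^3\bigl(h_jS_{A_j}-ch_j^2Q_{A_j}\bigr).
\end{equation}
The $h_j$ are bounded, and \eqref{eq:SQ} applies to these random blocks because it is uniform. Therefore
\begin{equation}\label{eq:small}
\sum_{j=1}^3h_j^2\,|A_j|=o_p(n).
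\end{equation}
In particular, $h_1\pto0$ and $h_3\pto0$.

Suppose that $A_2$ is nonempty, and let $A_j$, $j\in\{1,3\}$, be its neighbor across $m^\star$. These two blocks have the same fitted offset, while their true offsets are $\delta_1$ and $\delta_2$ in some order. As $|h(\lambda,\delta)|\ge|\frac1{2+\delta}-\frac1{2+\lambda}|$, the triangle inequality gives
\[
|h_2|+|h_j|\ge\Bigl|\frac1{2+\delta_1}-\frac1{2+\delta_2}\Bigr|=:2\beta>0.
\]
So, with probability tending to one, either $A_2$ is empty or $|h_2|\ge\beta$. By \eqref{eq:small}, $|\hat m-m^\star|=|A_2|=o_p(n)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:score} and Proposition~\ref{prop:rate}}\label{app:more}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Keep the notation of Appendix~\ref{app:null}. Apply \eqref{eq:taylor} at
\[
\lambda=\hat\delta_{(0,n]}=\delta+(nJ)^{-1/2}\bigl(M_n(1)+o_p(1)\bigr).
\]
Uniformly in $t\in[\gamma,1-\gamma]$, we get
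\begin{gather*}
u_{(0,nt]}(\lambda)=\sqrt{nJ}\,\bigl(M_n(t)-tM_n(1)+o_p(1)\bigr),\\
-u'_{(0,nt]}(\lambda)=nJt+o_p(n),\qquad -u'_{(nt,n]}(\lambda)=nJ(1-t)+o_p(n).
\end{gather*}
Hence $U_{\floor{nt}}$ also has the expansion \eqref{eq:bridge}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We continue from Appendix~\ref{app:cp}. For $j=1,3$, the $j$th term of \eqref{eq:three} is at most $S_{A_j}^2/(4cQ_{A_j})=O_p(1)$. On the event that $A_2$ is empty or $|h_2|\ge\beta$, it follows that
\[
Q_{A_2}\le C|S_{A_2}|+O_p(1).
\]
The sequence $R_1(k)$ is nondecreasing, and $R_1(\floor{n\gamma})/n\pto x_1(\gamma)>0$. By \eqref{eq:var}, there is thus a constant $\kappa'>0$ such that, with probability tending to one, $\sigma_k^2\ge\kappa'$ for all $\floor{n\gamma}<k\le n$. Put $T_A=\sum_{k\in A}(Z_k^2-\sigma_k^2)$. On both events together,
\[
\kappa'|A_2|\le C|S_{A_2}|+|T_{A_2}|+O_p(1).
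\]
If $|A_2|=l$, then $A_2$ is one of the two deterministic blocks $(m^\star-l,m^\star]$ and $(m^\star,m^\star+l]$. For each such block $A\subset(0,n]$, the Azuma--Hoeffding inequality gives
\[
\Prob\bigl(C|S_A|+|T_A|>\kappa'l/2\bigr)\le4e^{-c'l}
\]
with a constant $c'>0$. Outside an event of probability at most $8\sum_{l\ge L}e^{-c'l}+o(1)$, we therefore have either $|A_2|<L$ or $\kappa'|A_2|/2\le O_p(1)$. Since $L$ can be taken arbitrarily large, $|A_2|=O_p(1)$.
\end{proof}

\end{document}
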